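# SHARP CONVERGENCE CONDITIONS FOR A PENALTY FUNCTION APPROACH TO SIMULATION OPTIMIZATION WITH STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Search with Discarding and Penalization (ASDP) is a random search method for simulation optimization with stochastic constraints. For power-law schedules and a sufficiently large penalty, we determine exactly when ASDP is guaranteed to converge almost surely from inside the feasible region. The guarantee covers all problems whose objective and constraint noises have uniformly bounded moments of orders $p>1$ and $q>1$, and all search strategies that accept near-optimal, strictly feasible points infinitely often. Suppose that observations are independent and that, after $i$ points have been sampled, the minimum sample size, discarding threshold, feasibility margin, and total resampling effort have orders $i^c$, $i^{-\gamma_1}$, $i^{-\gamma_2}$, and $i^v$. With $\kappa=\max\{0,\min\{\gamma_1,v-c,1\}\}$, the guarantee holds if and only if
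$$c>\max\Big\{2\kappa,\ \kappa+\frac1{p-1},\ 2\gamma_2,\ \frac{1+q\gamma_2}{q-1}\Big\}.$$
Thus the variances may be infinite, and a discarding threshold is needed only when resampling is heavy. Necessity is shown with adversarial search strategies and noise distributions.

## 1 INTRODUCTION

This paper determines the parameter choices under which a penalty-based random search method solves the problem
$$\begin{aligned}&\underset{\theta\in\Theta}{\text{Maximize}}\quad f(\theta)=E[h(\theta,X)]\\&\text{subject to}\quad g_j(\theta)=E[u_j(\theta,Y_j)]\le b_j,\ j\in\mathscr C.\end{aligned}\tag{1}$$
Here $\Theta\subset\mathbb R^d$ may be uncountable, $\mathscr C$ is finite, and the expectations are accessible only through simulation. The optimal value $f^*$ and the unconstrained supremum $\bar f=\sup_\Theta f$ are assumed finite. No continuity or convexity is assumed.

For discrete $\Theta$, Park and Kim (2015) handle stochastic constraints through a penalty with memory.

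For continuous $\Theta$ without stochastic constraints, convergent random search methods include those of Devroye (1976), Andradóttir and Prudius (2010), and Hu and Andradóttir (2019). Devroye's method stores earlier points and uses no threshold when comparing them. More recently, Zhou and Jiang (2026) and Zhou and Spall (2026) analyzed a method that keeps a single point, assuming nonadaptive sampling and sub-Gaussian noise. Their threshold dominates the estimation error, so the true objective value is eventually monotone.

For continuous $\Theta$ with stochastic constraints, gradient-based methods such as that of Jin, Gao, and Lam (2026) seek stationary points. The closest work to ours is Hu and Andradóttir (2014), which introduces ASDP. Its Theorem 1 asserts almost sure global convergence from inside the feasible region when the objective and constraint noises have bounded moments of orders $2l$ and $2w$, for integers $l,w\ge2$, and
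$$c(l-1)>3,\qquad c(l-1)-2\gamma_1l>3,\qquad c(w-1)-2\gamma_2w>3.\tag{2}$$
That paper sketches the proof and defers the details to a working paper, which we have not seen. We know of no sharper conditions for ASDP.

We replace (2) by conditions that, for power-law schedules, are necessary and sufficient for a guarantee over all admissible problems and strategies. They allow any real moment orders above one. They also cover thresholds far below the estimation error, including zero. In that regime the algorithm may discard its best point infinitely often, so we bound the accumulated loss instead of excluding such mistakes. The bound depends on the amount of resampling, and we show that too much resampling can destroy convergence. Antipov and Doerr (2024) found a qualitatively similar harm from re-evaluation in discrete evolutionary algorithms.

Section 2 recalls the algorithm. Section 3 states and proves the results. Section 4 evaluates the old and new conditions numerically, and Section 5 concludes.

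## 2 THE ASDP ALGORITHM

The algorithm in this section is due to Hu and Andradóttir (2014). We change nothing in it, except that we allow a zero threshold.

Let $1=M(1)<M(2)<\cdots$ be integers, and call iteration $M(i)$ *stage $i$*. An *observation* at $\theta$ is one replication of $h(\theta,X)$ and of all $u_j(\theta,Y_j)$. Let $\hat f_i(\theta)$ and $\hat g_{j,i}(\theta)$ be the averages of all observations taken at $\theta$ through stage $i$. A point is *penalized* at stage $i$ if $\hat g_{j,i}(\theta)>b_j-\xi_i$ for some $j$. Define
$$F_i(\theta)=\hat f_i(\theta)-\lambda_i\,\mathbb 1\{\theta\text{ is penalized at stage }i\}.$$

**Algorithm 1 (ASDP).** Choose nondecreasing positive integers $K(i)$, numbers $\lambda_i,\xi_i>0$ and $\delta_i\ge0$, and sampling, acceptance, and resampling strategies. Set $\Theta_0^*=\emptyset$. At stage $i$:

1. Sample $\theta_i$ and decide whether to accept it, possibly after observing it. The first point is accepted. Let $\Theta_i^+=\Theta_{i-1}^*\cup\{\theta_i\}$ upon acceptance, and $\Theta_i^+=\Theta_{i-1}^*$ otherwise.
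2. Top up each point of $\Theta_i^+$ that has fewer than $K(i)$ observations to exactly $K(i)$.
3. Select $\theta_i^*\in\arg\max_{\theta\in\Theta_i^+}F_i(\theta)$ as the estimate of the optimal solution.
4. If $\hat g_{j,i}(\theta_i^*)\le b_j-3\xi_i$ for all $j$, discard every $\theta$ with $F_i(\theta_i^*)-F_i(\theta)>\delta_i$. The points not discarded form the *retained set* $\Theta_i^*$.

In each iteration between stages $i$ and $i+1$, resample a point of $\Theta_i^*$.

We say that ASDP *converges from inside* on a sample path if $f(\theta_i^*)\to f^*$ and $\theta_i^*$ is feasible for all large $i$. We write $x^+=\max\{x,0\}$, and $a_i\asymp a_i'$ if $a_i/a_i'$ is bounded above and away from zero.

## 3 CONVERGENCE ANALYSIS

### 3.1 Assumptions and Main Results

For $\varepsilon,\Delta>0$, let $\Theta_{\varepsilon,\Delta}$ be the set of $\theta$ with $f(\theta)\ge f^*-\varepsilon$ and $g_j(\theta)\le b_j-\Delta$ for all $j$.

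**Assumption 1** There are real $p,q>1$ and $R<\infty$ such that $E|h(\theta,X)-f(\theta)|^p\le R$ and $E|u_j(\theta,Y_j)-g_j(\theta)|^q\le R$ for all $\theta$ and $j$.

**Assumption 2** For each $m$, given $\theta_m$ and the event that it was not sampled earlier, the potential observations at $\theta_m$ form an i.i.d. sequence with the distribution specified in (1). The algorithm reveals them in order.

**Assumption 3** For each $\varepsilon>0$ there is $\Delta>0$ such that, almost surely (a.s.), $\theta_i\in\Theta_i^+\cap\Theta_{\varepsilon,\Delta}$ for infinitely many $i$. We call such stages *good*.

Assumption 1 weakens the moment assumption of Hu and Andradóttir (2014). Assumptions 2 and 3 are the precise forms in which we use their other two assumptions. Assumption 2 does not restrict the dependence between different points. It holds for any adaptive strategy with independent observations, and for common random numbers that are independent of the sampled points.

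Each of the next two assumptions is optional.

**Assumption 4** Every observation uses new random numbers, independent of the past. For constants $v\ge0$ and $C$, at most $Ci^v$ resampling observations are taken through stage $i$. Observations taken in step 1 at an already retained point count as resampling.

**Assumption 5** In Assumption 3, $\Delta$ can be chosen so that the last good stage $t(i)\le i$ satisfies $i-t(i)=O(i^\beta)$ a.s. for every $\beta>0$.

Assumption 5 holds if, given the past, each stage is good with probability at least some $\pi>0$. Indeed, the $\lceil2\pi^{-1}\log i\rceil$ stages preceding $i$ then contain no good stage with probability at most $i^{-2}$.

Put $\bar\xi_i=\sup_{m\ge i}\xi_m$. For constants $c_0,c,\gamma_2>0$ and $\gamma_1\in(-\infty,\infty]$, we require
$$\begin{gathered}K(i)\ge c_0i^c,\qquad \delta_i\ge c_0i^{-\gamma_1},\qquad c_0i^{-\gamma_2}\le\xi_i\to0,\\ \limsup_i\bar\xi_i/\xi_i<3,\qquad \liminf_i\lambda_i>\bar f-f^*.\end{gathered}\tag{3}$$
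The value $\gamma_1=\infty$ stands for arbitrary $\delta_i\ge0$. The condition on $\bar\xi_i$ holds whenever $\xi_i$ is nonincreasing; see Remark 1.

**Theorem 1** *Suppose that Assumptions 1–3 and (3) hold. Define $\kappa$ in any one of the following ways:*

*(a) $\kappa=(\min\{\gamma_1,1\})^+$;*

*(b) $\kappa=(\min\{\gamma_1,v-c,1\})^+$, if Assumption 4 holds;*

*(c) $\kappa=0$, if Assumption 5 holds.*

*Then ASDP converges from inside a.s., provided that*
$$c>2\kappa,\qquad (c-\kappa)(p-1)>1,\tag{4}$$
$$c>2\gamma_2,\qquad c(q-1)-q\gamma_2>1.\tag{5}$$

Condition (2) implies (4) and (5) in case (a), with $p=2l$ and $q=2w$. To see this, note that (2) gives $c>2\gamma_1^+\ge2\kappa$, so $(c-\kappa)(2l-1)>c(l-1)>3$. It also gives $c>2\gamma_2$ and $c(2w-1)-2w\gamma_2>3$.

The next theorem shows that none of the inequalities can be weakened, even to allow equality.

**Theorem 2** *Let $p,q>1$ and $c,\gamma_2>0$. Let $K(i)\asymp i^c$, $\xi_i\asymp i^{-\gamma_2}$, $\delta_i=O(i^{-\gamma_1})$ (with $\delta_i=0$ if $\gamma_1=\infty$), and $\liminf\lambda_i>0$. Let $M(i)=i-1+\lfloor i^v\rfloor$ with $v\ge0$, or $M(i)=\lfloor i^v\rfloor$ with $v>1$, and take one observation per resampling iteration. Suppose that (4) or (5) fails, with $\kappa$ as in (b).*

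*Then there are a problem and strategies satisfying Assumptions 1–4 and $\liminf\lambda_i>\bar f-f^*$ for which, with probability at least $1/2$, ASDP does not converge from inside. The set $\Theta$ is a compact box, and the objective and the single constraint are affine. If $c(p-1)\le1$ or (5) fails, then the example also satisfies Assumption 5, and the failure has probability one.*

Thus cases (b) and (c) of Theorem 1 are sharp. Taking $v=c+1$ shows that case (a) is sharp among guarantees that allow arbitrary resampling schedules.

**Remark 1** Hu and Andradóttir (2014) use a decreasing margin in their experiments, but their theorem asks only that $\xi_i\asymp i^{-\gamma_2}$. Some regularity, as in (3), is needed even without noise.

Take $\Theta=[-1,1]$, $f(\theta)=g(\theta)=\theta$, $b=0$, $\lambda_i=2$, and $\delta_i=i^{-2}$. Let $\xi_i=1/i$, except that $\xi_{t+1}=4/t$ for $t=10,100,\dots$. Sample $-3/t$ at each such stage $t$, and sample $1$ at stage $t+1$. At every other stage $i$, sample a point not exceeding $-\min\{1,5/i\}$, in such a way that each $-1/m$ recurs infinitely often. Accept all points. Stage $t$ retains only $-3/t$. Stage $t+1$ penalizes this point and selects the infeasible point $1$.

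### 3.2 Proof of Theorem 1

Below, $C$ denotes a deterministic constant that may change from line to line. We use three classical inequalities for sums $S_N=Z_1+\dots+Z_N$ of centered random variables.

- For martingale differences and $1\le r\le2$, $E|S_N|^r\le2\sum_{m\le N}E|Z_m|^r$ (von Bahr and Esseen 1965).
- For independent terms with $E|Z_m|^p\le R$ and $p\ge2$, $P(|S_N|\ge x)\le CNx^{-p}+2e^{-x^2/(CN)}$, where $C$ depends only on $p$ and $R$. This is the Fuk–Nagaev inequality (Nagaev 1979).
- For independent terms, $P(\max_{m\le N}|S_m|\ge3x)\le3\max_{m\le N}P(|S_m|\ge x)$. This is Etemadi's inequality (Billingsley 1995, Theorem 22.5).

The first lemma controls all later sample sizes at once, a device that goes back at least to Devroye (1976).

**Lemma 1** *Let $Z_1,Z_2,\dots$ be independent and centered, with $E|Z_m|^p\le R$ and $p>1$. Let $W=\sup_{N\ge k}|S_N|/N$. For all $k,x>0$, with $C$ depending only on $p$ and $R$,*
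$$P(W>x)\le Ck^{1-p}x^{-p}+Ce^{-kx^2/C},\tag{6}$$
$$E(W-x)^+\le C(kx)^{1-p}+Ck^{-1/2}e^{-kx^2/C}.\tag{7}$$

**Proof** The inequalities above give $P(\max_{m\le N}|S_m|\ge y)\le CNy^{-p}+Ce^{-y^2/(CN)}$ for every $p>1$. Split the supremum into the ranges $2^mk\le N<2^{m+1}k$, $m\ge0$. This yields
$$P(W>x)\le\sum_{m\ge0}\Big[C(2^mk)^{1-p}x^{-p}+Ce^{-2^mkx^2/C}\Big].$$
Summing proves (6) when $kx^2\ge1$. Otherwise (6) is trivial for large $C$. Integrating (6) gives (7). ∎

By (4), we can fix $a$ with
$$\kappa<a<\min\{c/2,\ c-1/(p-1)\}.$$
Then $a>0$ and $\sigma:=(c-a)(p-1)-1>0$.

In the rest of this subsection, $n$ runs over the powers of two. Let $I_n=\{n,\dots,2n-1\}$, and let $\mathcal P_n$ be the set of distinct points among $\theta_1,\dots,\theta_{2n-1}$. Write $Z_N(\theta)$ for the error of the $N$th objective observation at $\theta$, and $\bar Z_N(\theta)$ for the average of the first $N$ errors. Define
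$$W_n(\theta)=\sup_{N\ge c_0n^c}|\bar Z_N(\theta)|,\qquad T_n=\sum_{\theta\in\mathcal P_n}\big(W_n(\theta)-n^{-a}\big)^+,\qquad e_i=\max_{\theta\in\Theta_i^+}|\hat f_i(\theta)-f(\theta)|.$$
By step 2, $|\hat f_i(\theta)-f(\theta)|\le W_n(\theta)$ whenever $i\in I_n$ and $\theta\in\Theta_i^+$.

**Lemma 2** *Almost surely, $\sum_nT_n<\infty$ and $e_i=O(i^{-\tau})$, where $\tau=\min\{a,\sigma/2\}$. Moreover, for each $\eta>0$, a.s. for all large $i$,*
$$|\hat g_{j,i}(\theta)-g_j(\theta)|\le\eta\xi_i\quad\text{for all }\theta\in\Theta_i^+,\ j\in\mathscr C.\tag{8}$$

**Proof** Apply (7) to each newly sampled point, conditionally as in Assumption 2. Since $c>2a$, the exponential term is negligible, and
$$ET_n\le Cn\cdot n^{-(c-a)(p-1)}=Cn^{-\sigma}.$$
Hence $\sum_nn^{\sigma/2}T_n<\infty$ a.s. The first two claims follow, because $e_i\le n^{-a}+T_n$ for $i\in I_n$.

Next apply (6) to the constraint errors, with $k=c_0n^c$ and $x=\eta c_0(2n)^{-\gamma_2}$. The probability that (8) fails for some $i\in I_n$ is at most
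$$Cn^{1-c(q-1)+q\gamma_2}+Cn\exp(-n^{c-2\gamma_2}/C).$$
By (5), this is summable over the powers of two. The Borel–Cantelli lemma completes the proof. ∎

By (3), we can choose $\eta\in(0,1)$ such that $(1+\eta)\bar\xi_i\le(3-\eta)\xi_i$ for large $i$. Call $\theta$ *safe* at stage $i$ if $g_j(\theta)\le b_j-(1+\eta)\bar\xi_i$ for all $j$. Since $\bar\xi_i$ is nonincreasing, a safe point remains safe. By (8), a.s. for all large $i$:

(S1) every safe point of $\Theta_i^+$ is unpenalized;

(S2) every unpenalized point of $\Theta_i^+$ is feasible;

(S3) if step 4 discards a point, then $\theta_i^*$ is safe.

Fix $\varepsilon>0$ and the corresponding $\Delta$. We now follow one retained point through time. From the first good stage on, define
$$A_i=\begin{cases}\theta_i&\text{if stage }i\text{ is good},\\B_{i-1}&\text{otherwise},\end{cases}\qquad B_i=\begin{cases}A_i&\text{if }A_i\in\Theta_i^*,\\\theta_i^*&\text{otherwise}.\end{cases}$$
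Then $A_i\in\Theta_i^+$ and $B_i\in\Theta_i^*$, and $B_i$ is known at the end of stage $i$.

Write $t=t(i)$ for the last good stage up to $i$. Assumption 3 gives $t\to\infty$ a.s., so $A_t\in\Theta_{\varepsilon,\Delta}$ is safe for large $i$. By (S3) and induction, $A_s$ and $B_s$ are then safe for $t\le s\le i$. By (S1) and step 4, for $t\le s<i$,
$$A_{s+1}=B_s,\quad\text{and either }B_s=A_s\text{ or }\hat f_s(B_s)>\hat f_s(A_s)+\delta_s.\tag{9}$$

**Lemma 3** *In each case of Theorem 1, $\limsup_i\,[f(A_{t(i)})-f(A_i)]\le0$ a.s.*

**Proof** *Case (a).* Here $a>\gamma_1$ or $a>1$. Consider the steps $A_s\to A_{s+1}$ with $s\in I_n\cap[t,i)$. They form a walk in $\mathcal P_n$. Erase its loops, including the steps that stay in place. This does not change the endpoints, and hence does not change the total decrease of $f$. At most $n$ steps remain, and each point is an endpoint of at most two of them.

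By (9), each remaining step satisfies
$$\begin{aligned}f(A_s)-f(B_s)&\le W_n(A_s)+W_n(B_s)-\delta_s\\&\le(W_n(A_s)-n^{-a})^++(W_n(B_s)-n^{-a})^++(2n^{-a}-\delta_s)^+.\end{aligned}$$
The total decrease along the walk is therefore at most
$$L_n:=2T_n+n\max_{s\in I_n}(2n^{-a}-\delta_s)^+.$$
The second term vanishes for large $n$ if $a>\gamma_1$, and it is at most $2n^{1-a}$ if $a>1$. In both situations $\sum_nL_n<\infty$ a.s. Hence $f(A_t)-f(A_i)\le\sum_{n>t/2}L_n\to0$.

*Case (b).* If $v-c\ge\min\{\gamma_1,1\}$, then case (a) applies. So assume that $\kappa=(v-c)^+$ and $v-c<1$.

Let $V_s=\hat f_{s+1}(B_s)-\hat f_s(B_s)$. By (9), $\hat f_{s+1}(A_{s+1})\ge\hat f_s(A_s)+V_s$ for $t\le s<i$. Therefore
$$f(A_t)-f(A_i)\le e_t+e_i-\sum_{s=t}^{i-1}V_s,$$
and it suffices to prove that $\sum_sV_s$ converges a.s.

Call an observation *tracked* if, for some $s$, it is taken at $B_s$ in one of the iterations $M(s)+1,\dots,M(s+1)$. If it is the $(N+1)$st observation at that point, then it changes the sample mean by
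$$\frac{Z_{N+1}(B_s)}{N+1}-\frac{\bar Z_N(B_s)}{N+1}.\tag{10}$$
The number $V_s$ is the sum of these changes.

A tracked top-up observation has $K(s)\le N<K(s+1)$. Thus each value of $N$ occurs at most once among all tracked top-up observations. The tracked resampling observations with $s\in I_n$ number at most $Cn^v$, and each has $N\ge c_0n^c$. Consequently, if $\rho>0$ and $v<c(1+\rho)$, then on every sample path
$$\sum_{\text{tracked}}N^{-1-\rho}\le\sum_{N\ge1}N^{-1-\rho}+C\sum_nn^{v-c(1+\rho)}\le C.\tag{11}$$

Consider the first term of (10). List all observations in the order in which they are taken. Whether an observation is tracked, and its value of $N$, are known before it is taken. By Assumption 4, the first terms therefore sum to a martingale.

Put $r=\min\{p,2\}$. We claim that $v<cr$. If $p\ge2$, this follows from $v-c\le\kappa<c/2$. If $p<2$, it follows from $v-c<1<c(p-1)$. By (11) with $\rho=r-1$ and the von Bahr–Esseen inequality, the martingale is bounded in $L^r$. Hence it converges a.s.

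For the second term of (10), use
$$\frac{|\bar Z_N|}{N+1}\le N^{-1-a/c}+N^{-1}\big(|\bar Z_N|-N^{-a/c}\big)^+.$$
The terms $N^{-1-a/c}$ have a finite sum by (11), since $v<c+a$. Each pair consisting of a point and a value of $N$ occurs at most once. So the remaining terms sum to at most
$$\sum_n\sum_{\theta\in\mathcal P_n}\sum_{N\ge c_0n^c}N^{-1}\big(|\bar Z_N(\theta)|-N^{-a/c}\big)^+.$$
Apply (7) with $k=N$ and $x=N^{-a/c}$, recalling that $a/c<1/2$. The expectation of the last display is at most
$$C\sum_nn\sum_{N\ge c_0n^c}N^{-1-(1-a/c)(p-1)}\le C\sum_nn^{-\sigma}<\infty.$$
Thus the second terms of (10) are absolutely summable a.s., and $\sum_sV_s$ converges.

*Case (c).* By (9), step $s$ decreases $f$ by at most $2e_s$. Take $0<\beta<\min\{\tau,1\}$ in Assumption 5. Then $t/i\to1$, and
$$f(A_t)-f(A_i)\le2(i-t)\sup_{s\ge t}e_s=O(i^{\beta-\tau})\to0.\qquad∎$$

**Proof of Theorem 1** Take $0<\varepsilon<\liminf\lambda_i-(\bar f-f^*)$. For large $i$, the point $A_i$ is unpenalized by (S1). Lemmas 2 and 3 give
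$$F_i(\theta_i^*)\ge F_i(A_i)=\hat f_i(A_i)\ge f^*-\varepsilon-o(1)\quad\text{a.s.}$$
Every penalized point has $F_i\le\bar f+e_i-\lambda_i$, and the upper limit of this bound is strictly less than $f^*-\varepsilon$. Hence $\theta_i^*$ is eventually unpenalized, and by (S2) it is eventually feasible. Therefore
$$f^*\ge f(\theta_i^*)\ge F_i(\theta_i^*)-e_i\ge f^*-\varepsilon-o(1).$$
Letting $\varepsilon\downarrow0$ along a sequence completes the proof. ∎

### 3.3 Proof of Theorem 2

All observations below are independent, and noise is zero unless specified. For an integer $K\ge1$, $x>0$, and $\pi\in(0,1]$, let $J(K,x,\pi)$ be the distribution with mass $\pi/(4K)$ at each of $\pm Kx$ and the remaining mass at zero. Its $p$th absolute moment is $\pi K^{p-1}x^p/2$. The average of $K$ independent copies equals $x$ with probability at least
$$\frac\pi4\Big(1-\frac\pi{2K}\Big)^{K-1}\ge\frac\pi8,$$
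and the same holds for $-x$.

**Case 1: (5) fails.** Take $\Theta=[-1,1]$, $f(\theta)=\lambda_0\theta$ with $0<\lambda_0<\liminf\lambda_i$, and the constraint $g(\theta)=\theta\le0$. Accept all points without testing them.

At odd $i$, sample $-2^{-m}$, where $2^m$ is the largest power of two dividing $i+1$. Each of these points recurs with bounded gaps, so Assumptions 3 and 5 hold. At even $i$, sample distinct predetermined points $\theta_i\in(0,\min\{\xi_i,1\}]$.

If $c\le2\gamma_2$, let the constraint noise at $\theta_i$ be standard normal. Otherwise $c(q-1)-q\gamma_2\le1$, and we let it have distribution $J(K(i),2\xi_i,1/i)$. In both situations the $q$th moments are bounded. Also, the average of the first $K(i)$ errors is at most $-2\xi_i$ with probability at least $1/(Ci)$.

These events are independent, so infinitely many of them occur a.s. Whenever one occurs, $\theta_i$ is unpenalized and $F_i(\theta_i)>0$. Every feasible point has $F_i\le0$, so $\theta_i^*$ is infeasible.

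In the two remaining cases, take $\Theta=[-2,0]\times[0,1]$, $f(y,z)=y$, and the noise-free constraint $g\equiv b-3\sup_i\xi_i$. Then $f^*=\bar f=0$, no point is penalized, and the test in step 4 always passes.

**Case 2: $c(p-1)\le1$.** Sample $(0,0)$ at odd $i$ and $(-1,1/i)$ at even $i$, and accept all points without testing them. Assumptions 3 and 5 hold. Let the objective noise at $(-1,1/i)$ have distribution $J(K(i),2,1/i)$. Its $p$th moment is bounded in $i$. Almost surely, infinitely many of these points have estimate $1$ at the stage when they are sampled. At each such stage, $f(\theta_i^*)=-1$.

**Case 3: $c(p-1)>1$ and (4) fails.** Now put $a=\min\{c/2,\ c-1/(p-1)\}$. Then $0<a\le\kappa$, so
$$a\le1,\qquad a\le\gamma_1,\qquad a\le v-c.$$
The construction repeats a cycle. A slightly worse point is overestimated and displaces the retained point. Resampling then removes the overestimate, which lets a still worse point do the same.

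*Epochs.* Choose $c_1$ with $\delta_i<c_1i^{-a}$ for all $i$. For integers $L$ and $n_1$ to be chosen, define
$$\ell_k=\lceil n_k^{1-a}\rceil,\qquad n_{k+1}=n_k+(L+1)\ell_k,\qquad x_k=c_1n_k^{-a}.$$
Epoch $k$ consists of the stages $n_k+1,\dots,n_{k+1}$. Its first $\ell_k$ stages are called *trials*. Throughout the epoch, $x_k>\delta_i$.

For either form of $M$, there is $c_2>0$ such that at least $c_2(i'-i)i^{v-1}-1$ resampling iterations lie between stages $i$ and $i'$ whenever $i\le i'\le2i$. Provided that $n_{k+1}\le2n_k$, the number of resampling iterations between the last trial and stage $n_{k+1}$ is thus at least
$$\tfrac12c_2Ln_k^{v-a}-1\ge\tfrac12c_2Ln_k^c-1.$$
Choose $L$ so that this is at least $6K(2n_k)$. Then choose $n_1$ so large that $n_{k+1}\le2n_k$ for all $k$. Since $n_{k+1}-n_k\asymp n_k^{1-a}$, comparison with $\sum_ii^{a-1-\rho}$ shows that
$$\sum_kn_k^{-\rho}<\infty\quad\text{if and only if}\quad\rho>a.\tag{12}$$

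*Noise.* For a trial $i$ of epoch $k$, give all points $(y,1/i)$ the same objective noise distribution. It is standard normal if $a=c/2$, and $J(K(i),5x_k,n_k^{a-1})$ otherwise. In the latter situation its $p$th moment is $O(n_k^{(c-a)(p-1)-1})=O(1)$. So Assumption 1 holds.

Attach to each trial an independent sequence of errors with this distribution. Call trial $i$ *successful* if the average $\bar Z_{K(i)}$ of its first $K(i)$ errors lies in $[4x_k,6x_k]$. This has probability at least $\pi_0n_k^{a-1}$ for a constant $\pi_0>0$. For the normal distribution, this follows from $x_k\sqrt{K(i)}\asymp1$. Hence each epoch contains a successful trial with probability at least $1-e^{-\pi_0}$.

*Increments.* Suppose that $i$ is the first successful trial of epoch $k$. Consider a point accepted at stage $i$ with $K(i)$ observations, which is the only retained point from then on. Let $N$ be the number of observations that it has just before stage $n_{k+1}$. This number is a deterministic function of $i$, and $N\ge6K(2n_k)$. Using the errors attached to trial $i$, define
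$$D_k=\bar Z_N-2x_k=-\Gamma_kx_k+Q_k,\qquad Q_k=\frac1N\sum_{m=K(i)+1}^NZ_m.$$
Since $0\le K(i)\bar Z_{K(i)}/N\le x_k$, we have $\Gamma_k\in[1,2]$. If no trial is successful, set $D_k=\Gamma_k=Q_k=0$. The pairs $(\Gamma_k,Q_k)$ are independent across epochs.

Success depends only on the first $K(i)$ errors of a trial. So $EQ_k=0$, and the von Bahr–Esseen inequality gives $E|Q_k|^r\le Cn_k^{-c(r-1)}$ with $r=\min\{p,2\}$. Moreover $c(r-1)>a$, because $c\ge2a$ and $c(p-1)>1\ge a$. By (12), $\sum_kQ_k$ converges a.s.

The variables $\Gamma_kx_k$ are independent, nonnegative, and bounded. By (12), their means have an infinite sum, so $\sum_k\Gamma_kx_k=\infty$ a.s. We conclude that
$$\sum_kD_k=-\infty\quad\text{and}\quad D_k\to0\quad\text{a.s.}\tag{13}$$

The variables $U_k=\sup_{k'\ge k}|\sum_{m=k}^{k'}Q_m|$ tend to zero a.s. By Egorov's theorem, there are an event $\mathcal E$ of probability at least $1/2$ and positive constants $\varepsilon_k\to0$ such that $U_k\le\varepsilon_k$ on $\mathcal E$ for all large $k$. After omitting finitely many epochs and renumbering, we may assume that this holds for all $k$, and that $\varepsilon_k\le1$ and $3x_k\le1$.

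*Strategies.* Start with $\theta_1=(y_1,0)$, where $y_1=-\varepsilon_1$. At every stage not mentioned below, sample $(-2,0)$ and reject it. Unless alternative 3 below has occurred, epoch $k$ will begin with a single retained point $(y_k,0)$, which is noise-free and has $y_k\in[-1,0]$.

At trial $i$, sample $(y_k-3x_k,1/i)$ and take $K(i)$ observations. Accept the point if its estimate lies in $[y_k+x_k,y_k+3x_k]$, that is, if the trial is successful. End the trials at the first success. If there is none, then $y_{k+1}=y_k$.

After a success, step 4 discards $(y_k,0)$, because $x_k>\delta_i$. The new point then receives all resampling observations. At stage $n_{k+1}$ it needs no top-up, and its estimate is $y'-x_k$, where $y'=y_k+D_k$. At that stage, proceed as follows.

1. If $-1\le y'\le0$, sample and accept $(y_{k+1},0)$ with $y_{k+1}=y'$.
2. If $y'<-1$, *restart*: sample and accept $(y_{k+1},0)$ with $y_{k+1}=-\varepsilon_{k+1}$.
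3. If $y'>0$, sample and accept $(0,0)$ at this and every later stage, and resample arbitrarily.

In alternatives 1 and 2, $y_{k+1}\ge y'$. So step 4 discards the noisy point, and the next epoch begins as claimed. All these decisions use only past observations.

By (13), a.s. either alternative 3 occurs or there are infinitely many restarts. Since $\varepsilon_k\to0$, Assumption 3 holds in both situations.

On $\mathcal E$, alternative 3 never occurs. Indeed, if the most recent start or restart set $y_m=-\varepsilon_m$, then
$$y'=-\varepsilon_m+D_m+\dots+D_k\le-\varepsilon_m+U_m\le0.$$
Hence, a.s. on $\mathcal E$, there are infinitely many restarts. Each epoch $k$ that ends in a restart has $f(\theta_{n_k}^*)=y_k<-1-D_k$. Therefore $\liminf_if(\theta_i^*)\le-1<f^*$. ∎

### 3.4 The Moment Order of the Constraints

Suppose that $K(i)$ grows faster than every power of $i$, that $\xi_i=1/i$, and that $\lambda_i\to\infty$. Then Theorem 1(a) applies simultaneously to all $p,q>1$, for any $\delta_i\ge0$. No algorithm extends this to $q=1$. The following observation adapts an argument familiar from testing a mean with finitely many errors (Dembo and Peres 1994).

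**Proposition 1** *Consider maximizing $\theta\in[0,1]$ subject to $E[\theta+Y]\le1$, from independent observations of $Y$. No procedure converges from inside a.s. for every distribution of $Y\ge0$ with $EY\le1/2$.*

**Proof** Suppose that one does, and let $\hat\theta_n$ be its estimate after $n$ observations. Let $P_0$ be the point mass at zero. Given $P_k$ with mean $1/2-2^{-k-1}$, the optimal solution exceeds $1/2$. So there is $n_k>n_{k-1}$ such that $\hat\theta_{n_k}>1/2$ with probability at least $3/4$ under $P_k$. Obtain $P_{k+1}$ by moving mass $2^{-k-3}/n_k$ from $0$ to $2n_k$.

The limit distribution has mean $1/2$, and its total variation distance from $P_k$ is at most $1/(4n_k)$. Under the limit distribution, each $\hat\theta_{n_k}$ is therefore infeasible with probability at least $1/2$. This contradicts eventual feasibility. ∎

## 4 NUMERICAL ANALYSIS

This section evaluates the convergence conditions; it reports no simulation experiments. Table 1 uses $\gamma_1=\gamma_2=0.2$, the values in the experiments of Hu and Andradóttir (2014).

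Table 1: The value that $c$ must exceed.

| Moment order $p=q$ | 1.5 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Condition (2) | not covered | not covered | 3.8 | 2.1 | 1.53 |
| Theorem 1(a) | 2.6 | 1.4 | 0.6 | 0.44 | 0.4 |

Those experiments use $c=0.5$, for which (2) requires moments of order 72. Theorem 1(a) requires only $p>13/3$ and $q>5$. Their sampler draws uniformly with a fixed positive probability and accepts every point, so Assumption 5 holds for their test problem. Theorem 1(c) then requires only $p>3$ and $q>5$, with any threshold.

To see the effect of resampling, take independent observations, $c=1$, $p=q=4$, $\xi_i=i^{-0.2}$, and $\delta_i=0$. Let $M(i)=\lfloor i^v\rfloor$ with $v>1$, with one observation per resampling iteration. By Theorems 1 and 2, convergence is guaranteed for all admissible problems and strategies exactly when $v<3/2$.

## 5 CONCLUSION

For power-law schedules and uniformly bounded noise moments of any orders above one, conditions (4) and (5) characterize when ASDP is guaranteed to converge almost surely from inside the feasible region. With independent observations, discarding is harmless when the sample sizes are large enough relative to any one of three quantities: the reciprocal of the threshold, the amount of resampling, or the number of sampled points. The necessity statements concern the worst case for ASDP with sample means. A particular problem, a particular sampling strategy, or a variant that uses robust estimators may need fewer observations.
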